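# A Short Proof of the Oracle Property for Effect Type Selection in Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive Effect Type Lasso of Pößnecker & Tutz (2016) decides for each covariate of an ordinal regression model whether its effect is category-specific, global or zero. We prove its oracle property with one inequality. Consider a small disc that lies in the true submodel and is centered at the linear approximation of the oracle estimator. Moving a parameter value to the nearest point of this disc improves the penalized loglikelihood. Existence, $\sqrt n$-consistency, asymptotic normality and correct selection all follow from this comparison, without optimality conditions, a preliminary rate or a limit theorem for minimizers. The argument also covers nonconvex group penalties and shows that ordinary adaptive weights suffice.

**Keywords:** Effect Type Lasso, Ordinal Regression, Oracle Property, Adaptive Weights, Exact Penalization.

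## 1. Introduction

Since McCullagh (1980), ordered responses such as ratings or disease stages have commonly been modeled with one coefficient per covariate. Where this is too rigid, some covariates can be given one coefficient per response category, as in the partial proportional odds model (Peterson & Harrell, 1990). Pößnecker & Tutz (2016) let a penalty make this choice. Their *Effect Type Lasso* (ETL) penalizes both the norm of each coefficient group and the norm of its adjacent differences. Their main result, Theorem 3, is the oracle property: with adaptive weights, the ETL finds all effect types with probability tending to one, and it has the limit distribution of the maximum likelihood (ML) estimator that knows these types.

The original proof follows Zou (2006). It computes the limit of the objective function case by case and passes to the limit of the minimizers. Two further arguments, both based on subgradient equations, then exclude wrongly selected variables and wrongly selected effect types. The other proofs of oracle properties that we know also treat estimation and selection in separate stages.

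In this paper, the stages are merged. Selection consistency says that the estimator lies in a certain subspace. Asymptotic normality follows if it lies near a certain point of that subspace. Together, the two claims say that it lies in a small flat disc, and this can be checked directly.

Section 2 recalls the models and the estimator. Section 3 states the results and discusses related arguments. All proofs are in the Appendix, where Section A.1 contains the entire proof of the oracle property.

## 2. Ordinal Models and the Effect Type Lasso

### 2.1. Models with Category-Specific Effects

Let $Y\in\{1,\dots,k\}$ have probabilities $\pi_1,\dots,\pi_k$ given covariates $x_1,\dots,x_p$, and let $q=k-1\ge2$. With a distribution function $G$ and predictors $\eta_t=\beta_{t0}+\sum_{j=1}^p x_j\beta_{tj}$, the cumulative, sequential and adjacent categories models specify, respectively,

$$
G(\eta_t)=\pi_1+\dots+\pi_t,\qquad
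G(\eta_t)=\frac{\pi_t}{\pi_t+\dots+\pi_k},\qquad
G(\eta_t)=\frac{\pi_t}{\pi_t+\pi_{t+1}} \tag{1}
$$

for $t=1,\dots,q$. We write $\beta_{\bullet j}=(\beta_{1j},\dots,\beta_{qj})^\top$ for the coefficients of covariate $j$ and $D\beta_{\bullet j}$ for the vector of their $q-1$ adjacent differences. The full parameter is $\beta\in\mathbb R^m$ with $m=q(p+1)$, and its true value is $\beta^*$. The loglikelihood of $n$ observations is $l_n$, with $l_n=-\infty$ at inadmissible parameter values. All norms are Euclidean.

### 2.2. The Adaptive Penalty

The adaptive ETL estimator $\hat\beta$ minimizes $-l_n+J_n$, where

$$
J_n(\beta)=\sum_{j=1}^p\Big(\lambda_n w_{1j}\|\beta_{\bullet j}\|+\zeta_n w_{2j}\|D\beta_{\bullet j}\|\Big). \tag{2}
$$

The weights are computed from a pilot estimator $\tilde\beta$ and a constant $c>0$:

$$
w_{1j}=\frac1{\|\tilde\beta_{\bullet j}\|},\qquad
w_{2j}=\frac{\min(c,\|\tilde\beta_{\bullet j}\|)}{c\,\|D\tilde\beta_{\bullet j}\|}. \tag{3}
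$$

A weight with denominator zero is read as $\infty$, with $\infty\cdot0=0$.

## 3. Large Sample Properties

### 3.1. Setting

Let $p$ and $k$ be fixed and $n\to\infty$. We abbreviate "with probability tending to one" by *w.h.p.* The loglikelihood is differentiable in a neighborhood of $\beta^*$, and its rescaled score is

$$
g_n(u)=n^{-1/2}\,\nabla l_n(\beta^*+u/\sqrt n),\qquad Z_n=g_n(0).
$$

Let $F$ be the positive definite limit of the Fisher information per observation. We use the following conditions.

**L1:** $Z_n\xrightarrow{d}N(0,F)$.

**L2:** $\sup_{\|u\|\le K}\|g_n(u)-Z_n+Fu\|=o_p(1)$ for every $K$.

**L3:** There is a convex neighborhood $U$ of $\beta^*$ such that, w.h.p., $l_n$ is concave on $U$ and $l_n\le l_n(\beta^*)-\sqrt n$ outside $U$.

These conditions concern only the unpenalized model, and they spell out what the original proof takes as given. L1 and L2 are the limit law and the expansion of the score from standard ML theory (Fahrmeir & Kaufmann, 1985). The original proof also uses convexity of the objective, which rests on concavity of $l_n$. This is the case $U=\mathbb R^m$ of L3.

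The covariates with global and zero effects form the sets

$$
\mathcal B=\{j\ge1:\beta^*_{\bullet j}\ne0,\ D\beta^*_{\bullet j}=0\},\qquad
\mathcal C=\{j\ge1:\beta^*_{\bullet j}=0\}.
$$

The set $\mathcal A$ contains the remaining indices, including the index $0$ of the unpenalized intercepts, and $\mathcal D=\mathcal A\cup\mathcal B$. Replacing $\beta^*$ by $\hat\beta$ defines $\mathcal A_n,\mathcal B_n,\mathcal C_n$. The true submodel is the subspace

$$
S=\{\beta:\ D\beta_{\bullet j}=0\text{ for }j\in\mathcal B,\ \ \beta_{\bullet j}=0\text{ for }j\in\mathcal C\},
$$

which contains $\beta^*$. It is the range of the matrix $T$ that maps $(\beta_{\mathcal A},\alpha)$ to $(\beta_{\mathcal A},\alpha\otimes\mathbf 1_q,0)$. The information matrix of the submodel is $T^\top FT$, and we set

$$
\Sigma=T(T^\top FT)^{-1}T^\top. \tag{4}
$$

The block $\Sigma_{\mathcal D\mathcal D}$ is the limit covariance of the oracle ML estimator, which Pößnecker & Tutz denote by $F^{-1}(\beta^*_{\mathcal D})$. (The factor $1/q$ in their description of its global block corresponds to taking the information with respect to $\sqrt q\,\alpha$.)

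### 3.2. The Oracle Property

Parts (a) and (b) below are Theorem 3 of Pößnecker & Tutz (2016).

**Theorem 1.** *Assume L1–L3, and let $\lambda_n,\zeta_n\to\infty$ with $\lambda_n/\sqrt n,\ \zeta_n/\sqrt n\to0$. Let $\tilde\beta$ be the ML estimator or any other $\sqrt n$-consistent estimator. Then $-l_n+J_n$ has a minimizer w.h.p., and any measurable choice $\hat\beta$ of minimizer satisfies*

$$
\mathbb P(\hat\beta\in S)\to1,\qquad \sqrt n(\hat\beta-\beta^*)=\Sigma Z_n+o_p(1). \tag{5}
$$

*Consequently,*

*(a)* $\ \sqrt n(\hat\beta_{\mathcal D}-\beta^*_{\mathcal D})\xrightarrow{d}N(0,\Sigma_{\mathcal D\mathcal D})$,

*(b)* $\ \mathbb P(\mathcal A_n=\mathcal A,\ \mathcal B_n=\mathcal B,\ \mathcal C_n=\mathcal C)\to1$.

*The same holds with the ordinary adaptive weights $w_{2j}=1/\|D\tilde\beta_{\bullet j}\|$.*

The proof works in the coordinates $u=\sqrt n(\beta-\beta^*)$ and moves $u$ to the nearest point of a disc in $S$ with center $\Sigma Z_n$. For the component of this move that is perpendicular to $S$, the gain in the penalty outweighs any loss in the likelihood. For the component along $S$, the gain in the likelihood outweighs any loss in the penalty.

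Pößnecker & Tutz introduced the numerator of $w_{2j}$ in (3) because, for $j\in\mathcal C$, two diverging subgradients might otherwise cancel in their proof. Our argument compares values of the penalty, whose terms are nonnegative and cannot cancel. This explains the last sentence of the theorem.

### 3.3. Two Complements

Neither of the following results is used in the proof of Theorem 1. The first concerns general group penalties.

**Theorem 2.** *Let $\rho\ge0$ be locally Lipschitz away from $0$, with $\rho(0)=0$ and $\rho(\xi)\ge\mu\|\xi\|$ near $0$ for some $\mu>0$. Then Theorem 1 remains true if $\|\beta_{\bullet j}\|$ and $\|D\beta_{\bullet j}\|$ in (2) are replaced by $\rho(\beta_{\bullet j})$ and $\rho(D\beta_{\bullet j})$.*

This covers the penalties in Theorem 4 of Pößnecker & Tutz (2016). Indeed, integrating their slope condition R4 along rays in the positive orthant, and then using symmetry and continuity, gives $\rho(\xi)\ge\mu\|\xi\|$ near $0$. The penalized objective need not be locally convex or have a unique minimizer.

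The second result confirms that L1–L3 hold in all three model families, including for links that make $l_n$ nonconcave.

**Proposition 1.** *Consider any of the models (1) with independent responses and fixed, bounded covariates. Let $G$ be twice continuously differentiable with $G'>0$. Suppose that the true response probabilities are bounded away from zero and that the Fisher information per observation converges to a positive definite $F$. Then L1–L3 hold.*

### 3.4. Related Arguments

Three methods of proof are common. The first derives the limit law from a convergence theorem for minimizers of convex processes (Knight & Fu, 2000), and then derives selection from the optimality conditions (Zou, 2006). Pößnecker & Tutz use this method, building on Bondell & Reich (2009) and Oelker et al. (2014). Poignard (2016) applies such a convergence theorem to the adaptive sparse group lasso.

The second method proves a $\sqrt n$-rate, then sparsity, then normality (Fan & Li, 2001; Wang & Leng, 2008). Its sparsity step can be carried out by comparing the estimator with its projection onto the submodel, as in Kinoshita & Yoshida (2019, Theorem 2). The rate is needed first, because the likelihood must be controlled near that projection.

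The third method analyzes the penalized estimator restricted to the submodel and then verifies that it satisfies the optimality conditions of the full problem (Wainwright, 2009; Lee et al., 2015).

Our closest precursor is Lemma 2 of Hjort & Pollard (1993). They trap the minimizer of a convex function in a small ball around its linear approximation, which gives consistency and normality together. A full-dimensional ball, however, cannot give exact zeros. We combine their idea with the projection step above, which is an instance of exact penalization (Clarke, 1983, Proposition 2.4.3). Splitting a penalty relative to a model subspace is also standard (Negahban et al., 2012).

What we add is to flatten the ball into a disc in $S$ and to compare each point with its nearest point in that disc. We have not found this step elsewhere. The score is then evaluated only on the disc, which is bounded in probability by construction. Nothing has to be known about $\hat\beta$ beforehand, and no auxiliary minimization problem has to be analyzed. None of the results cited in this subsection is used in our proofs.

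## 4. Concluding Remarks

The oracle property of the adaptive ETL rests on two features of the penalty. On the $n^{-1/2}$ scale, it is almost flat along the true submodel and very steep away from it. One application of the tangent inequality for concave functions turns these features into both parts of the theorem.

The form of $D$ matters only through its kernel. The proof therefore applies equally to a penalty on the norm of all pairwise differences within a group. Like the original theorem, the result concerns a fixed dimension and a fixed $\beta^*$, and it asserts no uniformity in $\beta^*$.

## A. Proofs

### A.1. Proof of Theorem 1

Let $\tilde\beta$ be $\sqrt n$-consistent. For the ML estimator this property is classical, and it is also derived in the remark below. For $\beta=\beta^*+u/\sqrt n$, write

$$
L_n(u)=l_n(\beta),\qquad P_n(u)=J_n(\beta),\qquad V_n=P_n-L_n,
$$

and let $U_n=\sqrt n(U-\beta^*)$.

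• **The Penalty:** Call a term of (2) *active* if its argument, $\beta_{\bullet j}$ or $D\beta_{\bullet j}$, is nonzero at $\beta^*$. The weight of an active term is $O_p(1)$. Hence the sum of the active terms is Lipschitz in $u$ with a constant $a_n=O_p\big((\lambda_n+\zeta_n)/\sqrt n\big)=o_p(1)$, and $P_n(0)=o_p(\sqrt n)$.

The inactive terms are nonnegative and vanish on $S$. They include the terms in $\|\beta_{\bullet j}\|$ for $j\in\mathcal C$ and in $\|D\beta_{\bullet j}\|$ for $j\in\mathcal B$. The weights of these particular terms have reciprocals of order $O_p(n^{-1/2})$. Their unweighted sum is a seminorm with kernel $S$, so it is at least a positive constant times $\operatorname{dist}(\beta,S)=\operatorname{dist}(u,S)/\sqrt n$. Since $\lambda_n,\zeta_n\to\infty$, there are $b_n\xrightarrow{\mathbb P}\infty$ such that, w.h.p.,

$$
P_n(u)-P_n(v)\ \ge\ b_n\operatorname{dist}(u,S)-a_n\|u-v\|\qquad\text{for all }u\in U_n,\ v\in U_n\cap S. \tag{6}
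$$

• **The Comparison:** Put $\bar u_n=\Sigma Z_n\in S$. By (4), $T^\top(Z_n-F\bar u_n)=0$, that is, $Z_n-F\bar u_n\perp S$. Fix $\epsilon>0$ and consider the disc

$$
\Delta_n=\{v\in S:\ \|v-\bar u_n\|\le\epsilon\}.
$$

By L1, $\bar u_n=O_p(1)$. Thus $\Delta_n\subset U_n$ w.h.p., and L2 gives

$$
r_n:=\sup_{v\in\Delta_n}\|g_n(v)-Z_n+Fv\|=o_p(1),\qquad R_n:=\sup_{v\in\Delta_n}\|g_n(v)\|=O_p(1).
$$

Given $u\in U_n$, let $v$ be the nearest point of $\Delta_n$. It is found by projecting $u$ onto $S$ and then, if necessary, moving radially to the rim of the disc. So $u-v=h_\parallel+h_\perp$, where $h_\parallel\in S$, $\|h_\perp\|=\operatorname{dist}(u,S)$, and either $h_\parallel=0$ or $v-\bar u_n=\epsilon h_\parallel/\|h_\parallel\|$. In both cases, with $\kappa>0$ the smallest eigenvalue of $F$,

$$
(Z_n-Fv)^\top h_\parallel=-(v-\bar u_n)^\top Fh_\parallel\le-\kappa\epsilon\|h_\parallel\|.
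$$

A concave function lies below its tangent plane, so

$$
L_n(u)-L_n(v)\ \le\ g_n(v)^\top(h_\parallel+h_\perp)\ \le\ (r_n-\kappa\epsilon)\|h_\parallel\|+R_n\|h_\perp\|.
$$

Subtracting this from (6) gives, w.h.p. and simultaneously for all $u\in U_n$,

$$
V_n(u)-V_n(v)\ \ge\ (\kappa\epsilon-r_n-a_n)\|h_\parallel\|+(b_n-R_n-a_n)\|h_\perp\|\ \ge\ \frac{\kappa\epsilon}2\,\|u-v\|. \tag{7}
$$

• **Conclusion:** The following statements hold w.h.p. By (7), every point of $U_n\setminus\Delta_n$ has a strictly larger value of $V_n$ than some point of $\Delta_n$. By L3, every $u\notin U_n$ has $V_n(u)\ge\sqrt n-L_n(0)>V_n(0)$. By (6), $P_n$ is Lipschitz on the compact set $\Delta_n$, so $V_n$ is continuous there. Hence $V_n$ has global minimizers, and all of them lie in $\Delta_n$. As $\epsilon$ was arbitrary, this proves (5).

Part (a) follows from L1 and $\Sigma F\Sigma=\Sigma$. For (b), the arguments of the inactive terms vanish at $\hat\beta$ whenever $\hat\beta\in S$. Those of the active terms are nonzero w.h.p., because $\hat\beta\xrightarrow{\mathbb P}\beta^*$. □

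**Remark:** After the first step, the proof of (5) uses only three facts about the penalty: $P_n\ge0$, $P_n(0)=o_p(\sqrt n)$, and (6). They hold trivially for $J_n=0$ with $S=\mathbb R^m$ and $T=I$, where no pilot is involved. So the ML estimator exists w.h.p. and is $\sqrt n$-consistent. They also hold for the penalty that is $0$ on $S$ and $\infty$ elsewhere. So the oracle ML estimator satisfies (5) as well, and it differs from $\hat\beta$ by $o_p(n^{-1/2})$.

### A.2. Proof of Theorem 2

Let $U'\subset U$ be a ball of sufficiently small radius $\delta$ around $\beta^*$. On $U'$, the active arguments stay in sets where $\rho$ is Lipschitz, and the inactive arguments stay where $\rho(\xi)\ge\mu\|\xi\|$. The first step of Section A.1 thus gives the three facts in the remark, with $U'$ in place of $U$.

It remains to check L3 for $U'$. Apply (7) with $J_n=0$, $S=\mathbb R^m$ and $\epsilon=4/(\kappa\delta)$. By concavity, $L_n(v)\le L_n(0)+Z_n^\top v$. Hence, w.h.p. and uniformly over $u\in U_n$ with $\|u\|\ge\delta\sqrt n$,

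$$
L_n(u)\le L_n(v)-\frac2\delta\|u-v\|\le L_n(0)+O_p(1)-2\sqrt n\le L_n(0)-\sqrt n.
$$

Outside $U_n$, the same bound holds by assumption. □

### A.3. Proof of Proposition 1

This is classical likelihood theory in the manner of Wald (1949), using the Hellinger bound familiar from van der Vaart (1998, Lemma 5.35). Let $z_i$ be the covariate vector of observation $i$ with a leading $1$. Then $\eta_{it}=z_i^\top\beta_{t\bullet}$, where $\beta_{t\bullet}=(\beta_{t0},\dots,\beta_{tp})^\top$.

• **Near the True Value:** On a small ball around $\beta^*$, all response probabilities are bounded away from zero. There, the summands of $l_n$ have uniformly bounded and equicontinuous gradients and Hessians. Lindeberg's theorem gives L1, and Chebyshev's inequality gives $-\nabla^2l_n(\beta^*)/n\xrightarrow{\mathbb P}F$. Equicontinuity then gives L2, as well as concavity w.h.p. on a smaller ball $U$.

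The information for $\beta_{t\bullet}$ is at most a constant times $\sum_i z_iz_i^\top$. So the smallest eigenvalue of $n^{-1}\sum_i z_iz_i^\top$ is bounded away from zero for large $n$.

• **Large Parameters:** By this eigenvalue bound and the boundedness of the $z_i$, there is a $\delta>0$ such that, for large $n$ and every unit vector $e$, at least $\delta n$ indices satisfy $|z_i^\top e|\ge2\delta$. Fix a finite net of the unit sphere with mesh $\delta/\sup_i\|z_i\|$. By Chebyshev's inequality, there is a $\delta'>0$ for which the following holds w.h.p. For each $t$ and each $e$ in the net, at least $\delta'n$ indices satisfy

$$
z_i^\top e\le-2\delta,\ \ Y_i=t\qquad\text{or}\qquad z_i^\top e\ge2\delta,\ \ Y_i=t+1.
$$

All models (1) have $\pi_t\le G(\eta_t)$ and $\pi_{t+1}\le1-G(\eta_t)$, and all summands of $l_n$ are nonpositive. If $\|\beta_{t\bullet}\|\ge K$ for some $t$, the net point closest to $\beta_{t\bullet}/\|\beta_{t\bullet}\|$ therefore gives

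$$
l_n(\beta)\le\delta'n\log\max\{G(-\delta K),\,1-G(\delta K)\}.
$$

Since $l_n(\beta^*)/n$ is bounded, this is below $l_n(\beta^*)-n$ for a large fixed $K$.

• **Remaining Parameters:** The other admissible $\beta$ lie in a fixed bounded set. From $\log x\le2(\sqrt x-1)$,

$$
l_n(\beta)-l_n(\beta^*)\le2\sum_i\Big(\sqrt{\pi_{iY_i}(\beta)/\pi_{iY_i}(\beta^*)}-1\Big).
$$

The summands are uniformly bounded and uniformly equicontinuous. By Chebyshev's inequality on finite nets, the right side is uniformly within $o_p(n)$ of its mean, which is

$$
-\sum_{i,r}\Big(\sqrt{\pi_{ir}(\beta)}-\sqrt{\pi_{ir}(\beta^*)}\Big)^2\le-\frac14\sum_i\|\pi_i(\beta)-\pi_i(\beta^*)\|^2.
$$

By (1) and $G'>0$, the predictors are Lipschitz functions of the probabilities as long as the predictors stay bounded. With the eigenvalue bound, the mean is therefore at most $-c'n\|\beta-\beta^*\|^2$ for some $c'>0$. Outside $U$, this is at most a fixed negative multiple of $n$, which proves L3. □
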